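# How Much Slower Can Block Relaxation Be Than Single Coordinate Relaxation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the problem
$$\min\{f(x)\mid Ex=b\},$$
where $f$ is strictly convex and $E$ has $n$ linearly independent rows. Its dual can be solved by exact cyclic maximization, either over single coordinates or over blocks of consecutive coordinates. We determine how much the use of blocks can slow convergence.

For quadratic $f$ we give the answer, up to absolute constants, for every partition into $J\ge2$ blocks of sizes $d_1\ge\dots\ge d_J$ with $d_1\ge2$. Let
$$\Psi=\max_{2\le j\le J}\min\{jd_1,\;j^2d_j\}.$$
In the worst case, the number of sweeps that guarantees halving of the error grows by a factor of order $\Psi$, and the asymptotic rate of convergence falls by a factor of order $n\Psi$. In particular, merging one pair of coordinates can lower the rate by a factor of order $n^2$, and merging half of them by a factor of order $n^3$.

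For nonquadratic $f$ no such bound exists. We give separable, differentiable costs with $n=3$ for which single coordinate relaxation converges linearly from every starting point, while block relaxation, from a suitable starting point, converges more slowly than a prescribed null sequence.

KEY WORDS: dual coordinate ascent, block Gauss–Seidel, rate of convergence, lower bound

## 1. Introduction

We study the convex program
$$\text{Minimize } f(x)\quad\text{subject to } Ex=b, \tag{P}$$
where $E$ is a real matrix with $n$ rows. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathrm{Id}$ is an identity matrix and $\mathbf 1$ is a vector of ones. We write $\alpha\lesssim\beta$ if $\alpha\le A\beta$ for an absolute constant $A$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. Two assumptions remain in force.

**Assumption A:** $f$ is real valued and strictly convex, and its conjugate $g$ is real valued.

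**Assumption B:** $E$ has full row rank.

The dual of (P) is
$$\text{Maximize } q(p)=\langle p,b\rangle-g(E^Tp),\qquad p\in\mathbb R^n, \tag{D}$$
and the primal vector associated with $p$ is $\chi(p)=\nabla g(E^Tp)$.

Tseng [1] extended the convergence theory of dual coordinate ascent from single coordinates to blocks, under hypotheses weaker than these. The attraction of blocks is speed: see §5.3 of [1], and the experiments of [2] cited in §6.2 of [1]. A block step gains at least as much as one pass of single coordinate steps through the same block. One might therefore hope to add to the results of [1] a guarantee that blocks never need many more sweeps.

Such a guarantee is known in special cases. If $f$ is quadratic and the Hessian of $-q$ has nonpositive off-diagonal entries, then the comparison theorem for regular splittings [3] shows that blocks cannot worsen the asymptotic rate. Without the sign condition they can. Roberts and Sahu [4] gave examples in the equivalent setting of Gaussian Gibbs samplers. To our knowledge, the size of the possible loss has not been determined.

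Our contributions are (i) an upper bound on the loss for quadratic costs that depends only on the block sizes, (ii) examples attaining this bound, up to an absolute constant, for every nontrivial partition, and (iii) an example showing that the loss is unbounded for nonquadratic costs.

In §2 we describe the two methods and two measures of their speed. The upper bound is proved in §3 and the matching examples are constructed in §4. In §5 we treat nonquadratic costs. In §6 we relate the results to earlier work, and in §7 we discuss extensions.

## 2. Block and Single Coordinate Relaxation

Let $\mathcal C$ be a partition of $\{1,\dots,n\}$ into intervals, called blocks. Let $\mathcal C_0$ be the partition into singletons.

**Relaxation Sweep for $\mathcal C$**

> Take the blocks $I\in\mathcal C$ from left to right. For each, replace $p$ by a maximizer of $q$ among the vectors that agree with $p$ outside $I$.

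This is the algorithm of [1] with cyclic order and exact maximization. We call it *block relaxation* for $\mathcal C$ and *single coordinate relaxation* for $\mathcal C_0$.

Until §5 we suppose that $f(x)=\langle x,Qx\rangle/2+\langle c,x\rangle$, with $Q$ symmetric positive definite. The Hessian of $-q$ is then $M=EQ^{-1}E^T$. It is symmetric positive definite, and every such matrix occurs. If $\bar p$ solves (D), then
$$q(\bar p)-q(p)=\tfrac12\|M^{1/2}(p-\bar p)\|^2=\tfrac12\|Q^{1/2}(\chi(p)-\chi(\bar p))\|^2.$$
We call $M^{1/2}(p-\bar p)$ the *error*.

Let $B=B_{\mathcal C}(M)$ be obtained from $M$ by negating each entry $(i,j)$ for which the block of $i$ strictly precedes the block of $j$. Then $(B+M)/2$ is the block lower triangular part of $M$. Hence a sweep multiplies the error by
$$T=\mathrm{Id}-2(\mathrm{Id}+Z)^{-1},\qquad\text{where } Z=M^{-1/2}BM^{-1/2}. \tag{2.1}$$
A sweep does not decrease $q$, so $\|T\|\le1$. With $\rho$ the spectral radius of $T$, our two measures are
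$$N(\mathcal C)=\min\{k\ge1\mid \|T^k\|\le\tfrac12\},\qquad \tau(\mathcal C)=\frac1{1-\rho}.$$
Thus $N$ sweeps halve every error, and $1/\tau$ is the asymptotic rate.

We will use the numerical range
$$W(Z)=\{v^*Bv\mid v\in\mathbb C^n,\ v^*Mv=1\}.$$
Given such a $v$, let $\xi_i$ be $v_i$ times the $i$th column of $M^{1/2}$, and put
$$e_I=\sum_{i\in I}\xi_i,\qquad \sigma=\sum_{I\in\mathcal C}\|e_I\|.$$
Then $\|\sum_Ie_I\|=1$. Also $z=v^*Bv$ equals $\sum_{I,I'}\pm e_I^*e_{I'}$, with the minus sign exactly when $I$ strictly precedes $I'$. Consequently
$$\operatorname{Re}z=\sum_{I\in\mathcal C}\|e_I\|^2,\qquad \max\{1,|z|\}\le\sigma^2\le|\mathcal C|\operatorname{Re}z. \tag{2.2}$$

For $\operatorname{Re}z>0$ define
$$\omega(z)=\frac{|1+z|^2}{4\operatorname{Re}z},\qquad\text{so that}\qquad \Big|\frac{z-1}{z+1}\Big|^2=1-\frac1{\omega(z)}. \tag{2.3}$$
By (2.1)–(2.3), $\rho<1$, and $1/(1-\rho^2)$ is the largest value of $\omega$ on the spectrum of $Z$.

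**Lemma 1** For every partition and every $M$, with $n\ge2$:

(a) $\tau\le2N$ and $N\le5n\tau$.

(b) $|1+z|\le4N$ for all $z\in W(Z)$.

(c) $N\le5\Omega$, where $\Omega=\max\{\omega(z)\mid z\in W(Z)\}$.

**Proof:** (a) The first inequality follows from $1-N(1-\rho)\le\rho^N\le\frac12$.

For the second, let $U=[u_{ij}]$ be an upper triangular matrix unitarily similar to $T$. Let $U(\zeta)$ be the upper triangular matrix with entries $u_{ij}\zeta^{j-i}$, $j\ge i$. It is a polynomial in $\zeta$, and $\|U(0)\|=\rho$. For $\zeta\ne0$,
$$U(\zeta)=\Delta^{-1}U\Delta,\qquad \Delta=\operatorname{diag}(\zeta,\dots,\zeta^n).$$
Hence $\|U(\zeta)\|\le1$ on the unit circle, and so on the unit disc. Apply the Schwarz–Pick lemma to $y^*U(\zeta)x$, for unit vectors $x$ and $y$. At $\zeta=1-1/n$ this gives
$$\|U(\zeta)\|\le\frac{\rho+\zeta}{1+\rho\zeta}\le1-\frac1{2n\tau}.$$
For this $\zeta$, the condition number of $\Delta$ is $\zeta^{1-n}\le\exp(1)$. Thus $\|T^k\|\le\exp(1-k/(2n\tau))$, and $N\le2(1+\ln2)n\tau+1\le5n\tau$.

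(b) By (2.1), $\|\mathrm{Id}+Z\|=2\|(\mathrm{Id}-T)^{-1}\|\le2\sum_{k\ge0}\|T^k\|\le4N$.

(c) The Crouzeix–Palencia theorem [5] states that $\|r(Z)\|\le(1+\sqrt2)\max_{W(Z)}|r|$ for every rational function $r$ with no pole in $W(Z)$. Taking $r(z)=((z-1)/(z+1))^k$ and using (2.3), we obtain
$$\|T^k\|\le(1+\sqrt2)\exp(-k/(2\Omega)).$$
Since $\Omega\ge1$, this gives $N\le2\Omega\ln(2+2\sqrt2)+1\le5\Omega$. Q.E.D.

## 3. An Upper Bound for Quadratic Costs

Label the blocks of $\mathcal C$ as $I_1,\dots,I_J$ so that their sizes satisfy $d_1\ge\dots\ge d_J$. This need not be the order in which they are relaxed. We call $\mathcal C$ *nontrivial* if $J\ge2$ and $d_1\ge2$, and we then define
$$\Psi=\max_{2\le j\le J}\min\{jd_1,\;j^2d_j\}. \tag{3.1}$$
The terms $j=J$ and $j=2$ give the lower bound in
$$\max\{2J,\,2d_2\}\le\Psi\le Jd_1. \tag{3.2}$$

**Proposition 1** Let $\mathcal C$ be nontrivial. For every symmetric positive definite $M$,
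$$N(\mathcal C)\le10Jd_1N(\mathcal C_0)\qquad\text{and}\qquad N(\mathcal C)\lesssim\Psi N(\mathcal C_0).$$

**Proof:** Fix $v$ with $v^*Mv=1$ and use the notation of §2, writing $e_j$ for $e_{I_j}$. Put
$$z=v^*B_{\mathcal C}(M)v,\qquad z_0=v^*B_{\mathcal C_0}(M)v,\qquad \delta=\operatorname{Re}z,\qquad w=|1+z_0|.$$
By Lemma 1 (b) and (2.2), both applied to $\mathcal C_0$,
$$1\le w\le4N(\mathcal C_0),\qquad \sum_i\|\xi_i\|^2=\operatorname{Re}z_0\le w.$$
By Lemma 1 (c), it suffices to show that $\omega(z)\le Jd_1w/2$ and $\omega(z)\lesssim\Psi w$.

The difference $z-z_0$ is the sum of $2\xi_i^*\xi_{i'}$ over the pairs $i<i'$ lying in a common block. Its modulus is therefore at most $(d_1-1)\sum_i\|\xi_i\|^2$. Together with (2.2), this gives
$$|1+z|\le d_1w,\qquad |1+z|\le2\sigma^2. \tag{3.3}$$
Multiplying these inequalities and using $\sigma^2\le J\delta$ proves the first claim.

For the second claim, split $\{2,\dots,J\}$ into the set $L'$ of indices with $jd_1\le\Psi$ and its complement $L''$. Let $\sigma'$ and $\sigma''$ be the sums of $\|e_j\|$ over $L'$ and $L''$. Since $|L'|\le\Psi/d_1$, the Cauchy–Schwarz inequality gives
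$$(\sigma')^2\le\Psi\delta/d_1. \tag{3.4}$$
For $j\in L''$ we have $j^2d_j\le\Psi$ by (3.1). Since $\|e_j\|^2\le d_j\sum_{i\in I_j}\|\xi_i\|^2$, it follows that
$$\sum_{j\in L''}j^2\|e_j\|^2\le\Psi w.$$
Carlson's inequality [6] states that $(\sum a_j)^4\le\pi^2(\sum a_j^2)(\sum j^2a_j^2)$ for nonnegative $a_1,a_2,\dots$. Hence
$$(\sigma'')^4\le\pi^2\delta\Psi w. \tag{3.5}$$

Because $\|\sum_je_j\|=1$, we have $\|e_1\|\le1+\sigma'+\sigma''$. So $\sigma\le5\mu$, where $\mu=\max\{1,\sigma',\sigma''\}$, and (3.3) gives $|1+z|\le50\mu^2$. There are three cases.

* If $\mu=1$, then $|1+z|^2/\delta\le2500J\lesssim\Psi w$, by (2.2) and (3.2).
* If $\mu=\sigma'$, then $|1+z|^2\le d_1w\cdot50(\sigma')^2\le50\delta\Psi w$, by (3.3) and (3.4).
* If $\mu=\sigma''$, then $|1+z|^2\le2500\pi^2\delta\Psi w$, by (3.5).

In each case $\omega(z)\lesssim\Psi w$. Q.E.D.

## 4. Matching Examples

Our examples are nearly singular. We first show that the rates of both methods can then be read from smaller matrices, which can be assembled by addition.

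### 4.1 Nearly Singular Problems

For a square matrix $H$ whose nonzero eigenvalues have positive real part, let $\Phi(H)$ be the maximum of $|\zeta|^2/\operatorname{Re}\zeta$ over those eigenvalues.

**Lemma 2** Let $M_0$ be symmetric positive semidefinite, and let $V$ be a real matrix with $M_0V=0$. Suppose that each of
$$H=V^TB_{\mathcal C}(M_0)V,\qquad H_0=V^TB_{\mathcal C_0}(M_0)V$$
has a nonzero eigenvalue. Then all their nonzero eigenvalues have positive real part. Moreover, for the positive definite matrices
$$M_\varepsilon=M_0+\varepsilon\,(VV^T+\sqrt\varepsilon\,\mathrm{Id})^{-1},$$
the ratio $\tau(\mathcal C)/\tau(\mathcal C_0)$ tends to $\Phi(H)/\Phi(H_0)$ as $\varepsilon\downarrow0$.

**Proof:** We have $\|M_\varepsilon-M_0\|\le\sqrt\varepsilon$. The range of $V$ and its orthogonal complement are invariant under $M_\varepsilon$. On the former, $\varepsilon M_\varepsilon^{-1}=VV^T+\sqrt\varepsilon\,\mathrm{Id}$. On the latter, $\varepsilon M_\varepsilon^{-1}=\varepsilon(M_0+\sqrt\varepsilon\,\mathrm{Id})^{-1}$, which has norm at most $\sqrt\varepsilon$. Therefore
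$$\varepsilon M_\varepsilon^{-1}B_{\mathcal C}(M_\varepsilon)\to VV^TB_{\mathcal C}(M_0).$$
The left side is similar to $\varepsilon Z$, and the right side has the same nonzero eigenvalues as $H$.

Label the eigenvalues $z$ of $Z$ so that the numbers $\varepsilon z$ converge to the eigenvalues $\zeta$ of the limit. If $\zeta\ne0$, then $\operatorname{Re}\zeta\ge|\zeta|/n>0$ by (2.2), and
$$\varepsilon\omega(z)\to\frac{|\zeta|^2}{4\operatorname{Re}\zeta}.$$
If $\zeta=0$, then $\varepsilon\omega(z)\to0$, because (2.2) gives $\omega(z)\le n^2\operatorname{Re}z$.

Thus $\varepsilon/(1-\rho^2)\to\Phi(H)/4>0$. It follows that $\rho\to1$ and $\varepsilon\tau(\mathcal C)\to\Phi(H)/2$. The same argument applies to $\mathcal C_0$. Q.E.D.

### 4.2 Three Kinds of Groups

Divide the coordinates into disjoint *groups*, which need not be intervals. Let the $(i,j)$ entry of $M_0$ be $1$ if $i$ and $j$ lie in the same group, and $0$ otherwise. Let $V_G$ consist of the rows of $V$ indexed by the group $G$. Then $M_0V=0$ provided that every $V_G$ has zero column sums. Unused coordinates form singleton groups with $V_G=0$.

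The matrices $H$ and $H_0$ are sums of contributions $V_G^TB_GV_G$, where $B_G$ is the relevant principal submatrix. Replacing $V_G$ by $V_GX$ keeps the column sums zero and changes a contribution $Y$ into $X^TYX$. We call this *attaching the group through $X$*.

Let $K_m$ be the $m\times m$ matrix with entries $\operatorname{sign}(i-j)$. For the partition $\mathcal C_0$, a group of size $m$ has $B_G=\mathrm{Id}+K_m$. Put
$$c_m=\cot(\pi/m),\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
For $m\ge3$ we have $c_m\ge m/7$. If $m\ge2$, $\eta=\exp(2\pi\mathrm i/m)$ and $y=(\eta,\dots,\eta^m)^T$, then
$$(K_my)_i=2\sum_{j<i}\eta^j+\eta^i=\frac{\eta+1}{\eta-1}\,\eta^i-\frac{2\eta}{\eta-1}.$$
Hence
$$K_my=-\mathrm i\,c_my+\text{a multiple of }\mathbf 1. \tag{4.1}$$

**Chains.** A chain has $2s$ coordinates, and $V_G=2^{-1/2}\binom{\mathrm{Id}}{-\mathrm{Id}}$ has $s$ columns. Since
$$K_{2s}=\begin{pmatrix}K_s&-\mathbf 1\mathbf 1^T\\ \mathbf 1\mathbf 1^T&K_s\end{pmatrix},$$
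a chain contributes $\mathrm{Id}+K_s$ to $H_0$. Let $Y$ be its contribution to $H$. For $\mathcal C$, the entries of $B_G$ are $\pm1$, and the symmetric part of $B_G$ is a direct sum of all-ones matrices of order at most $d_1$. Therefore
$$\|Y\|\le2s,\qquad \|(Y+Y^T)/2\|\le d_1. \tag{4.2}$$
If the coordinates lie in distinct blocks, then $Y=\mathrm{Id}+K_s$. If they lie in one block, then $Y=0$.

**Polygons.** A polygon has $k$ coordinates in each of $l\ge2$ blocks.

For $l=2$, $V_G$ is one column, with entries $(2k)^{-1/2}$ in the first block and $-(2k)^{-1/2}$ in the second. It contributes $1$ to $H_0$ and $k$ to $H$.

For $l\ge3$, each row of $V_G$ in the $i$th of these blocks, counted from the left, is
$$\sqrt{2/(kl)}\;\big(\cos(2\pi i/l),\ \sin(2\pi i/l)\big).$$
By (4.1), pairs of coordinates from different blocks contribute $kc_lR$ to both matrices. The remaining terms contribute $\mathrm{Id}$ to $H_0$ and $k\,\mathrm{Id}$ to $H$. The totals are $\mathrm{Id}+kc_lR$ for $H_0$ and $k(\mathrm{Id}+c_lR)$ for $H$.

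**Loops.** A loop has $m\ge2$ coordinates in one block, so it contributes $0$ to $H$. For $m=2$, we take $V_G=2^{-1/2}(1,-1)^T$, which contributes $1$ to $H_0$. For $m\ge3$, the $i$th row of $V_G$ is
$$\sqrt{2/m}\;\big(\cos(2\pi i/m),\ -\sin(2\pi i/m)\big).$$
By (4.1), the contribution to $H_0$ is then $\mathrm{Id}-c_mR$.

In every example, $H_0$ will be a direct sum of one or two copies of
$$P=\mathrm{Id}+K_s+\mathbf 1\mathbf 1^T.$$
This matrix is lower triangular with diagonal entries $2$, so $\Phi(H_0)=2$.

### 4.3 Merging One Pair

**Proposition 2** Suppose that $d_1\ge2$ and $J\ge2s+1$, where $s\ge1$. Then
$$\sup_M\frac{\tau(\mathcal C)}{\tau(\mathcal C_0)}\ge\frac1{2\sin^2(\pi/(2s))}\ge\frac{2s^2}{\pi^2}.$$
In particular, if $n\ge4$ is even and $\mathcal C$ merges just one pair, the supremum is at least $(n-2)^2/(2\pi^2)$.

**Proof:** Place a loop with $m=2$ in $I_1$ and attach it through the row vector $\mathbf 1^T$ of length $s$. Form a chain from one coordinate in each of $2s$ other blocks. Then $H_0=P$ and $H=\mathrm{Id}+K_s$.

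For $m=2s$, the vector $y$ in (4.1) has the form $(x,-x)$, so it lies in the range of the chain's $V_G$. Multiplying (4.1) by $V_G^T$ gives $K_sx=-\mathrm i\,c_{2s}x$. Hence $\Phi(H)\ge1+c_{2s}^2$, and Lemma 2 applies. Q.E.D.

### 4.4 Arbitrary Partitions

To exploit large blocks, we combine a polygon with a loop of the opposite orientation. Their skew parts cancel in $H_0$. The loop contributes nothing to $H$, so no cancellation occurs there.

**Proposition 3** For every nontrivial $\mathcal C$,
$$\sup_M\frac{\tau(\mathcal C)}{\tau(\mathcal C_0)}\gtrsim n\Psi.$$

**Proof:** The choice $M=\mathrm{Id}$ gives the ratio $1$, and $\Psi\le n^2$. We may therefore suppose that $n$ exceeds any fixed absolute constant. Let $j$ attain the maximum in (3.1) and put $\kappa=\min\{d_1,jd_j\}$, so that $\Psi=j\kappa$.

*Case 1: $d_1<1000$.* Then $J\gtrsim n$ and $\Psi\lesssim n$. Apply Proposition 2 with $s=\lfloor(J-1)/2\rfloor$.

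*Case 2: $jd_j<1000$.* Then $\Psi\lesssim1$. By (3.2), $n-d_1\le Jd_2\lesssim1$, so $s=\lfloor(d_1-1)/2\rfloor\gtrsim n$. Place a chain of size $2s$ inside $I_1$. Form a polygon with $l=2$ and $k=1$ from a further coordinate of $I_1$ and a coordinate of $I_2$, and attach it through $\mathbf 1^T$. Then $H_0=P$ and $H=\mathbf 1\mathbf 1^T$. By Lemma 2, the limiting ratio is $s/2\gtrsim n\Psi$.

*Case 3: $\kappa\ge1000$.* Set
$$l=\max\{2,\lfloor j/2\rfloor\},\qquad k=\lceil d_j/4\rceil,\qquad m=\lfloor d_1/4\rfloor,\qquad s=\lfloor n/16\rfloor.$$
Then $j/3\le l\le j$, $kl\ge jd_j/12$, $m\ge d_1/5$ and $s\gtrsim n$.

There is room for a polygon with these parameters in $I_1,\dots,I_l$, a loop of size $m$ in $I_1$, and two chains of size $2s$. Indeed, $k+m\le d_1$, $m\le n/4$ and $4s\le n/4$. Also $kl\le n/2$: this is clear if $d_j=1$, and otherwise $kl\le jd_j/2\le n/2$.

If $l=2$, use one chain and the polygon, the latter attached through $\mathbf 1^T$. Then
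$$H_0=P,\qquad H=Y+\gamma\mathbf 1\mathbf 1^T,\qquad\text{where }\gamma=k.$$

If $l\ge3$, let $V$ have $2s$ columns. Attach the two chains through $(\mathrm{Id},0)$ and $(0,\mathrm{Id})$. Put
$$\theta=\frac{c_m}{c_m+kc_l},\qquad X=\mathrm{Id}_2\otimes\mathbf 1^T.$$
Attach the polygon through $\sqrt\theta\,X$ and the loop through $\sqrt{1-\theta}\,X$. By the choice of $\theta$,
$$\theta(\mathrm{Id}+kc_lR)+(1-\theta)(\mathrm{Id}-c_mR)=\mathrm{Id}.$$
Therefore
$$H_0=P\oplus P,\qquad H=(Y_1\oplus Y_2)+\theta k(\mathrm{Id}+c_lR)\otimes\mathbf 1\mathbf 1^T,$$
where $Y_1$ and $Y_2$ come from the chains. In this case put $\gamma=\theta k(1+\mathrm i\,c_l)$, and note that $|\gamma|\ge\theta kc_l\ge\frac12\min\{c_m,kc_l\}$.

For every $l\ge2$, we have now written $H$ as the sum of a matrix satisfying (4.2) and a normal matrix with spectrum $\{0,s\gamma,s\bar\gamma\}$. Moreover,
$$|\gamma|\ge\frac{\min\{m,kl\}}{14}\ge\frac\kappa{168}>4,\qquad \operatorname{Re}\gamma=|\gamma|\sin(\pi/l)\le\frac{3\pi|\gamma|}{j}.$$

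Multiply the first summand by a parameter running from $0$ to $1$. By (4.2) and the normality of the second summand, the eigenvalues stay in the closed discs of radius $2s$ about $0$, $s\gamma$ and $s\bar\gamma$. The first disc is disjoint from the others. By continuity, $H$ has an eigenvalue $\zeta$ with
$$|\zeta|\ge s|\gamma|-2s\ge s|\gamma|/2.$$
Its real part is at most the norm of the symmetric part of $H$, hence at most $d_1+s\operatorname{Re}\gamma$. Thus
$$\frac1{\Phi(H)}\le\frac{4d_1}{s^2|\gamma|^2}+\frac{12\pi}{js|\gamma|}\lesssim\frac{d_1}{n^2\kappa^2}+\frac1{n\Psi}.$$
Finally, $jd_1\le n\kappa$, whether $\kappa=d_1$ or $\kappa=jd_j$. So the first term on the right is at most the second, and $\Phi(H)\gtrsim n\Psi$. Lemma 2 completes the proof. Q.E.D.

### 4.5 Main Comparison Theorem

**Proposition 4** Let $f$ be quadratic and let $\mathcal C$ be nontrivial. With suprema taken over all symmetric positive definite $n\times n$ matrices $M$,
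$$\sup_M\frac{N(\mathcal C)}{N(\mathcal C_0)}\asymp\Psi,\qquad \sup_M\frac{\tau(\mathcal C)}{\tau(\mathcal C_0)}\asymp n\Psi.$$

**Proof:** By Lemma 1 (a), for every $M$,
$$\frac{\tau(\mathcal C)}{\tau(\mathcal C_0)}\le10n\,\frac{N(\mathcal C)}{N(\mathcal C_0)}.$$
Hence Proposition 1 gives both upper bounds, and Proposition 3 gives both lower bounds. Q.E.D.

**Table I. Order of the worst-case loss from using blocks**

| Partition | $\Psi$ | Loss in $N$ | Loss in $\tau$ |
|---|---|---|---|
| One pair, the rest singletons | $2(n-1)$ | $n$ | $n^2$ |
| $J\ge2$ equal blocks of size at least $2$ | $n$ | $n$ | $n^2$ |
| One block of size $n/2$, the rest singletons | $n(n+2)/4$ | $n^2$ | $n^3$ |
| Two blocks, of sizes $n-1$ and $1$ | $4$ | $1$ | $n$ |

**Notes:**

1. Since $J+d_1\le n+1$, (3.2) gives $\Psi\le(n+1)^2/4$. No partition is worse in order than the third row of Table I.

2. The examples carry over locally to the constraints $Ex\ge b$ of [1]. Choose $b$ so that $\bar p>0$. A sufficiently small level set of $q$ about $\bar p$ lies in the open positive orthant. There the Block S.O.R. iteration of [1, §6.2] with unit relaxation parameter coincides with ours.

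## 5. Nonquadratic Costs

We now show that no bound depending only on the partition holds under Assumptions A and B alone. Let $n=3$, $b=0$, $\mathcal C=\{\{1\},\{2,3\}\}$ and
$$E=\begin{pmatrix}10&-1&-3\\0&1&1\\0&0&1\end{pmatrix}.$$
The solution of (P) is $0$. Denote by $p^r$ the dual vector after $r$ sweeps, and let $x^r=\chi(p^r)$.

**Proposition 5** For every positive sequence $\varepsilon_r\to0$, there is a separable $f$ that satisfies Assumption A, has a Lipschitz gradient, and has the following properties.

(a) From every starting point, single coordinate relaxation satisfies $\|x^r\|=O((2/3)^{r/4})$. The implied constant may depend on $f$ and on the starting point.

(b) From $p^0=(1,1,2)^T/100$, block relaxation satisfies $\|x^r\|\ge\varepsilon_r$ for all large $r$.

**Proof:** *The cost.* Choose integers $1\le r_0<r_1<\cdots$ such that $\varepsilon_r\le2^{-i-3}/10$ for $r>r_i$. Put $t_i=1/(200r_i)$. Define $\psi(y)=y$ for $y\le0$, and
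$$\psi(y)=\sum_{i\ge0}(t_i-t_{i+1})\max\{0,\;y-2^{-i-1}\}\qquad\text{for }y\ge0.$$
Then $\psi$ is an increasing Lipschitz bijection of $\mathbb R$. On $[0,\infty)$ it is convex, satisfies $\psi(y)\le y$, and obeys
$$\psi(y)\le t_iy\qquad\text{for }0\le y\le2^{-i}. \tag{5.1}$$
Its inverse $\varphi$ is the identity on $(-\infty,0]$. On $[0,\infty)$, $\varphi$ is concave and $\varphi(u)\ge u$. Let
$$f(x)=\tfrac12x_1^2+\int_0^{x_2}\psi(y)\,dy+\tfrac12x_3^2,\qquad h(u)=\int_0^u\varphi(y)\,dy.$$
Assumption A holds, and
$$-q(p)=50p_1^2+h(p_2-p_1)+\tfrac12(p_3+p_2-3p_1)^2. \tag{5.2}$$
After a sweep of either method, the last term of (5.2) is zero. The state is then described by $a=p_1$ and $u=p_2-p_1$, and $\chi(p)=(10a,\varphi(u),0)^T$.

*Proof of (a).* Suppose a sweep takes $(a,u)$ to $(a',u')$, and let $\delta=a-a'$. The optimality conditions for the first two coordinates are
$$100a'=\varphi(u+\delta)+9\delta,\qquad u'+\varphi(u')=u-2\delta. \tag{5.3}$$
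Call the sweep *long* if $\delta>|u|$. We claim that only finitely many sweeps are long. Let
$$\Gamma=\{(a,u)\mid u<0,\ a\ge u/4\}.$$

For a long sweep, (5.3) gives $a'>0$ and $u'=u/2-\delta<0$. So the sweep ends in $\Gamma$, decreases $a$, and has $|u|<\delta<a$. If it also starts in $\Gamma$, then $|u'|>\frac32|u|$. Hence every run of consecutive long sweeps is finite, and it is followed by a sweep that starts in $\Gamma$ and is not long.

For the latter sweep $u+\delta\le0$, so (5.3) gives $\delta=(100a-u)/110$. Since $a\ge u/4$, we have $u-2\delta<0$. Therefore
$$a'=\frac{10a+u}{110},\qquad u'=\frac{56u-100a}{110}<0.$$
On $\Gamma$ we have $|10a+u|\le25a-14u$, that is, $|a'|\le|u'|/4$. The next sweep thus starts in $\Gamma$, and it cannot be long, since that would require $|u'|<a'$. By induction no later sweep is long. This proves the claim.

Let $F_r=-q(p^r)\ge0$. Suppose that $r\ge1$ and that the sweep from $p^r$ to $p^{r+1}$ is not long. If $u+\delta>0$, then $u>0$ and $u+\delta\le2u$, so $\varphi(u+\delta)\le2\varphi(u)$ by concavity. Otherwise $|\varphi(u+\delta)|\le|\varphi(u)|+|\delta|$. In both cases (5.3) gives
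$$100|a'|\le2|\varphi(u)|+10|\delta|.$$
Since $h(u')\le u'\varphi(u')\le\varphi(u')^2$, we obtain
$$F_{r+1}=50(a')^2+h(u')\le\varphi(u)^2+\delta^2+\varphi(u')^2. \tag{5.4}$$

In this sweep, the first coordinate step increases $q$ by at least $50\delta^2$. After the second step, the last term of (5.2) equals $\frac12\varphi(u')^2$, and the third step removes it. Likewise, the third step of the preceding sweep gained $\frac12\varphi(u)^2$. So the right side of (5.4) is at most $2(F_{r-1}-F_{r+1})$. Hence $F_{r+1}\le\frac23F_{r-1}$ for all large $r$. Part (a) follows, because
$$\|x^r\|^2=100a^2+\varphi(u)^2\le2F_r+2(F_{r-1}-F_r)=2F_{r-1}.$$

*Proof of (b).* Initially, and after each block sweep, $u=0$ and the last term of (5.2) vanishes. Let $y_r=100p_1^r$, so that $y_0=1$. The first equation of (5.3) still applies and gives
$$y_r=\varphi(\delta)+109\delta,\qquad y_{r+1}=y_r-100\delta.$$
Thus $y_r$ is positive and decreasing, $\|x^r\|=y_r/10$, and $\delta\le\psi(y_r)$. By (5.1),
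$$y_{r+1}\ge\Big(1-\frac1{2r_i}\Big)y_r\qquad\text{whenever }y_r\le2^{-i}.$$
In particular, $y_{r+1}\ge y_r/2$ for all $r$. So the first term not exceeding $2^{-i}$ is at least $2^{-i-1}$, and by Bernoulli's inequality the next $r_i$ terms are at least $2^{-i-2}$. Hence $y_r\ge2^{-i-2}$ for all $r\le r_i$. For $r_i<r\le r_{i+1}$ we conclude that $\|x^r\|\ge2^{-i-3}/10\ge\varepsilon_r$. Q.E.D.

## 6. Relation to Known Results

### 6.1 Comparisons of Partitions

Roberts and Sahu [4] showed that the convergence factor of the deterministic-scan Gibbs sampler, for a Gaussian distribution with precision matrix $M$, is the spectral radius $\rho$ of §2. Proposition 4 therefore also gives the worst-case effect of blocking on that sampler. Their examples show that a loss can occur, and Proposition 4 gives its order for each partition. Liu, Wong and Kong [7] proved that grouping two out of three components does not increase the operator norm of a Gibbs sweep. By Table I, grouping two out of $n$ coordinates can increase $N$ by a factor of order $n$.

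### 6.2 Bounds for a Fixed Partition

Oswald [8] bounded the worst-case Gauss–Seidel rate in terms of the condition number, and Xu and Zikatanov [9] gave an identity for the norm of one sweep. Sun and Ye [10] showed that cyclic order can be slower than random order by a factor of order $n^2$. Yu and Diakonikolas [11] recently obtained tight bounds for the cyclic Kaczmarz method. Proposition 4 addresses a different comparison, in which the matrix and the cyclic order are held fixed and only the partition changes.

### 6.3 Sources of the Techniques

The transformation (2.1) is classical in the convergence theory of Gauss–Seidel for positive definite matrices. The use of nearly all-ones matrices to slow down cyclic relaxation comes from [10]. The matrix $P$ is a discrete Volterra operator, closely related to the extremal matrices in the resolvent bounds of Davies and Simon [12]. Estimates of the type in Lemma 1 (a), which control an $n\times n$ contraction through its spectrum, appear in [12] and [13].

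## 7. Conclusion and Extensions

The convergence results of [1] cannot be supplemented by a general guarantee that exact block relaxation keeps pace with single coordinate relaxation. For quadratic costs with independent equality constraints, the best such guarantee is given by Proposition 4, up to absolute constants. For strictly convex costs in general, there is none.

Our quadratic examples are nearly singular, and we have not determined the worst loss when the condition number of $M$ is prescribed. The upper bound uses full row rank and equality constraints. We leave open its analogues for dependent constraints and for the global behavior under inequality constraints.
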